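# Spectral norm error growth in the cyclic and simultaneous iterative methods for $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** For a uniquely solvable system $A_iXB_i=F_i$ with an $n\times n$ unknown, the cyclic and simultaneous gradient methods with step size $0<\mu<2/L$ never increase the Frobenius norm of the error. We determine how badly this fails in the spectral norm. For the simultaneous method with $\mu\le1/L$, the supremum of the growth factor is asymptotic to $\pi^{-1}\ln n$ for one equation and equals $(1+\sqrt n)/2$ for two or more. For the cyclic method with $\mu L$ fixed, it is asymptotic to $\sqrt n/2$ for two equations and equals $\sqrt n$ when the number of equations is unrestricted. Nearly the same growth occurs at bounded condition number. For $0<\varepsilon\le1/2$ we construct pairs of equations with condition number $O(\varepsilon^{-22})$ on which both methods have growth factor at least $c\varepsilon^4n^{1/2-\varepsilon}$ for every $0<\mu<2/L$. For the simultaneous method with $\mu\le1/L$, a condition number of order $\varepsilon^{-2}$ is necessary for such growth as $n\to\infty$, and it is sufficient with six equations.

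**Keywords** Linear matrix equations · Cyclic iteration · Simultaneous iteration · Fejér monotonicity · Spectral norm · Lower bounds

## 1 Introduction

Large linear matrix equations, such as those of control theory and image restoration, are often solved by iterations that act directly on the unknown matrix. Ding and Chen [5] developed gradient iterations of this kind. Zhou, Lam and Duan [15] found the exact range of convergent step sizes for such an iteration, together with the optimal step.

We study the system
$$A_iXB_i=F_i,\qquad i=1,\dots,N,\tag{1.1}$$
where $A_i\in\mathbb R^{p_i\times n}$, $B_i\in\mathbb R^{n\times q_i}$ and $n\ge2$. We always assume that it has a unique solution in $\mathbb R^{n\times n}$.

Ding, Liu and Ding [6] gave a gradient iteration for (1.1). Tang, Peng and Yue [13] then introduced the cyclic method
$$X\leftarrow X+\mu A_i^T(F_i-A_iXB_i)B_i^T\qquad\text{for } i=1,\dots,N\text{ in turn},\tag{1.2}$$
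and the simultaneous method, which we take with equal weights:
$$X\leftarrow X+\frac\mu N\sum_{i=1}^NA_i^T(F_i-A_iXB_i)B_i^T.\tag{1.3}$$
They proved that both converge for $0<\mu<2/L$, where $L=\max_i\|A_i\|^2\|B_i\|^2$ and $\|\cdot\|$ is the spectral norm.

Call one execution of (1.2) or (1.3) a *sweep*, and let $E_k$ be the error after $k$ sweeps. The proofs in [13] rest on Fejér monotonicity: the norm of $E_k$ does not increase. This inequality is written there with the symbol for the spectral norm, but it is derived from the trace inner product and is a statement about the Frobenius norm. Convergence is unaffected. In the spectral norm, however, the argument gives only
$$\|E_k\|\le\sqrt n\,\|E_0\|.\tag{1.4}$$
The spectral norm is the relevant measure when the computed matrix is to be applied to vectors. We therefore ask how much of the factor $\sqrt n$ can be removed, particularly for well-conditioned systems.

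If $N=1$, the error is propagated by a Schur multiplier, and classical results on triangular truncation apply [1, 2, 9]. If $N\ge2$, the closest work we know is in operator theory. Magajna [10] proved that, on an infinite-dimensional Hilbert space, every complex number is an eigenvalue of some map $X\mapsto\sum_{i=1}^3P_iXP_i$ with positive $P_i$. Thus the discovery that Hilbert–Schmidt positivity can be lost in the operator norm is his. Shulman and Turowska [12] studied further the relation between the spectra in the two norms. These results are qualitative. They give no rate in $n$ and no dependence on conditioning, and they do not treat products such as (1.2).

The *growth factor* of a method on a system is the supremum of $\|E_k\|/\|E_0\|$ over all $k$ and all $E_0\ne0$. We first determine its supremum over systems.

| Method | Equations | Fixed value of $s=\mu L$ | Supremum of the growth factor |
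|---|---|---|---|
| either | $N=1$ | $0<s\le1$ | norm of triangular truncation, $\sim\pi^{-1}\ln n$ |
| simultaneous | any $N\ge2$ | $0<s\le1$ | $(1+\sqrt n)/2$ |
| either | $N=2$ | $0<s<2$ | $(\frac12+o(1))\sqrt n$ |
| cyclic | unrestricted | $0<s<2$ | $\sqrt n$ |

The examples behind this table have no uniform bound on the condition number $\kappa$ defined in (2.2). Our main results describe what happens under such a bound.

(i) For one equation and $\mu\le1/L$, the growth factor is $O(\ln(2+\ln\kappa))$, independently of $n$.

(ii) For two equations it can be at least $c\varepsilon^4n^{1/2-\varepsilon}$ with $\kappa=O(\varepsilon^{-22})$, for both methods and all $0<\mu<2/L$. The same bound holds for every convergent variant of (1.3) with variable positive steps and nonnegative heavy-ball momentum, including conjugate gradients.

(iii) For the simultaneous method with $\mu\le1/L$, the growth factor is at most $2n^{1/2-1/(5\sqrt\kappa)}$. The order $1/\sqrt\kappa$ in the exponent is optimal for six equations.

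The proof of (ii) has two parts. We show that the *inverse* of the normal operator of two equations can approximate the normal operator of many equations. We then encode a diffusion on a binary tree in eight equations, in a way that survives this approximation.

Section 2 contains the notation and the lemmas. Section 3 treats a single equation, Section 4 the cyclic method and Section 5 the simultaneous method. Section 6 gives two small examples, and Section 7 states what remains open.

## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$ and $\|X\|_F=\langle X,X\rangle^{1/2}$. For a linear map $\mathcal T$ on matrices, $\mathcal T^*$ is its adjoint, and every norm symbol denotes the corresponding *induced operator norm*. Thus
$$\|\mathcal T\|\le\sqrt n\,\|\mathcal T\|_F.\tag{2.1}$$
The identity map is $\mathcal I$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Put
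$$\mathcal H_iX=A_i^TA_iXB_iB_i^T,\qquad \mathcal H=\frac1N\sum_{i=1}^N\mathcal H_i,\qquad \kappa=\frac{L}{\lambda_{\min}(\mathcal H)}.\tag{2.2}$$
Each $\mathcal H_i$ is self-adjoint and positive semidefinite, and $L=\max_i\|\mathcal H_i\|_F=\max_i\|\mathcal H_i\|$. Uniqueness of the solution means that $\mathcal H$ is positive definite. The number $\kappa$ is at least the usual condition number of $\mathcal H$.

The errors satisfy $E_k=\mathcal T^kE_0$, where $\mathcal T$ is
$$\mathcal T_{\rm cyc}=(\mathcal I-\mu\mathcal H_N)\cdots(\mathcal I-\mu\mathcal H_1)\quad\text{or}\quad\mathcal T_{\rm sim}=\mathcal I-\mu\mathcal H.$$
The growth factor is $g=\sup_{k\ge0}\|\mathcal T^k\|$. We denote by $G_{\rm cyc}(N,n,s)$ and $G_{\rm sim}(N,n,s)$ its suprema over all systems (1.1), with $\mu=s/L$. Any $E_0$ arises from the starting matrix $0$ and suitable $F_i$, so our examples specify only $A_i$, $B_i$ and $E_0$.

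**Lemma 2.1** ([13], Theorems 4.1 and 5.1 and their proofs) *If $0<\mu<2/L$, then both methods satisfy $\|\mathcal T\|_F\le1$ and $\mathcal T^k\to0$.*

**Lemma 2.2** *If $\mathcal P$ is self-adjoint with spectrum in $[0,1]$, then $\|\mathcal P\|\le(1+\sqrt n)/2$.*

*Proof* We have $\|\mathcal P-\frac12\mathcal I\|_F\le\frac12$. Apply (2.1) and the triangle inequality. □

The following definition lets us treat all step size rules together.

**Definition 2.1** Let $\mathcal G$ be a linear map with $\langle\mathcal GX,X\rangle\ge0$ for all $X$. A sequence $E_k\to0$ is a *$\mathcal G$-trajectory* if, with $E_{-1}=E_0$,
$$E_{k+1}=E_k-\alpha_k\mathcal GE_k+\beta_k(E_k-E_{k-1}),\qquad k\ge0,$$
for some numbers $\alpha_k>0$ and $\beta_k\ge0$.

These numbers may depend on the iterates. The errors of (1.3) form an $\mathcal H$-trajectory. So do the errors of steepest descent, of a convergent heavy-ball iteration and of the conjugate gradient method, applied to the normal equation $\mathcal HX=\frac1N\sum_iA_i^TF_iB_i^T$.

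For $N=2$ and $0\le\mu<2/L$, define
$$\mathcal G_\mu=\mathcal H-\frac\mu2\mathcal H_2\mathcal H_1,\qquad\text{so that}\qquad\mathcal G_0=\mathcal H,\quad\mathcal T_{\rm cyc}=\mathcal I-2\mu\mathcal G_\mu.$$
For $\mu>0$, Lemma 2.1 shows that $\langle\mathcal G_\mu X,X\rangle\ge0$ and that the errors of (1.2) form a $\mathcal G_\mu$-trajectory.

The next lemma adapts the easy half of the Kreiss matrix theorem (see [14]) to trajectories.

**Lemma 2.3** *For every $\tau>0$, every $\mathcal G$-trajectory satisfies*
$$\max_k\|E_k\|\ge\|(\mathcal I+\tau\mathcal G)^{-1}E_0\|.$$

*Proof* The inverse exists because $\langle\mathcal GX,X\rangle\ge0$. The matrices $U_k=(\mathcal I+\tau\mathcal G)^{-1}E_k$ satisfy the same recurrence as $E_k$. Hence
$$E_k=U_k+\tau\mathcal GU_k=U_k+\frac\tau{\alpha_k}\bigl[(1+\beta_k)U_k-U_{k+1}-\beta_kU_{k-1}\bigr].$$
Since $U_k\to0$, some $k\ge0$ maximizes $\|U_k\|$. For this $k$, the triangle inequality gives $\|E_k\|\ge\|U_k\|\ge\|U_0\|$. □

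We now show how two equations can imitate many. Let $S=(S_1,\dots,S_r)$ and $W=(W_1,\dots,W_r)$ be invertible $n\times n$ matrices, each divided into $r\ge2$ column blocks of width $n/r$. For $t>1$, put $\Lambda=\operatorname{diag}(tI,t^2I,\dots,t^rI)$ and
$$A_1=\Lambda S^{-1},\quad B_1=W^{-T}\Lambda^{-1},\qquad A_2=\Lambda^{-1}S^{-1},\quad B_2=W^{-T}\Lambda.\tag{2.3}$$
Define also
$$\mathcal SX=SXW^T,\qquad \Psi X=\sum_{a=1}^rS_aS_a^TXW_aW_a^T.\tag{2.4}$$

**Lemma 2.4** *Let $|\cdot|$ be a norm on $\mathbb R^{n\times n}$ in which the projection onto each of the $r^2$ blocks has norm at most $1$. Suppose that, both in this norm and in the Frobenius norm, $\mathcal S$ and $\mathcal S^*$ have norm at most $K$ and their inverses have norm at most $K'$. Then the pair (2.3) satisfies*
$$L\ge t^{2r-2}/K^2,\qquad\kappa\le(KK')^2t^{2r-2}.\tag{2.5}$$
*If $0\le\mu<2/L$ and $\mu\le(rK')^{-2}$, then $\mathcal G_\mu$ is invertible and*
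$$|\mathcal G_\mu^{-1}-\Psi|\le2r^2K^2t^{-2}+4\mu r^4(KK')^2.\tag{2.6}$$

*Proof* Let $\mathcal M$ multiply block $(a,b)$ by $t^{2(a-b)}$, and let $\mathcal N=2(\mathcal M+\mathcal M^{-1})^{-1}$. Writing $\mathcal S^{-*}=(\mathcal S^*)^{-1}$, we have
$$\mathcal H_1=\mathcal S^{-*}\mathcal M\mathcal S^{-1},\qquad\mathcal H_2=\mathcal S^{-*}\mathcal M^{-1}\mathcal S^{-1},\qquad\mathcal H^{-1}=\mathcal S\mathcal N\mathcal S^*.$$
Since $\|\mathcal M^{\pm1}\|_F=t^{2r-2}$ and $\|\mathcal N\|_F=1$, this proves (2.5).

A map that multiplies each block by a number in $[0,m]$ has $|\cdot|$-norm at most $r^2m$. The map $\mathcal N$ fixes the diagonal blocks and multiplies the others by at most $2t^{-2}$. Replacing $\mathcal N$ by the projection onto the diagonal blocks turns $\mathcal S\mathcal N\mathcal S^*$ into $\Psi$. Therefore
$$|\mathcal H^{-1}-\Psi|\le2r^2K^2t^{-2}.$$

The multipliers of $\mathcal N\mathcal M^{\pm1}$ lie in $[0,2]$. Thus
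$$\mathcal H^{-1}\mathcal H_2=\mathcal S\mathcal N\mathcal M^{-1}\mathcal S^{-1}\quad\text{and}\quad\mathcal H_1\mathcal H^{-1}=\mathcal S^{-*}\mathcal M\mathcal N\mathcal S^*$$
have norm at most $2r^2KK'$. Similarly, $\mathcal H_1\mathcal H^{-1}\mathcal H_2=\mathcal S^{-*}\mathcal N\mathcal S^{-1}$ has norm at most $(rK')^2$. The Woodbury identity reads
$$\mathcal G_\mu^{-1}=\mathcal H^{-1}+\frac\mu2\,\mathcal H^{-1}\mathcal H_2\Bigl(\mathcal I-\frac\mu2\mathcal H_1\mathcal H^{-1}\mathcal H_2\Bigr)^{-1}\mathcal H_1\mathcal H^{-1}.$$
The middle inverse exists and has norm at most $2$, so (2.6) follows. □

Next we construct the operator to be imitated. It is modelled on the Laplacian of a tree, whose $\ell^p$ spectrum depends on $p$ [7], and is built from truncated isometries of Cuntz type [4]. Fix $0<\varepsilon\le1/2$ and an integer $\ell\ge1$, and set
$$\eta=\tfrac13\varepsilon\ln2,\qquad\sigma=2\cosh\eta,\qquad\tau=\sigma-2\in[\eta^2,1],\qquad\rho=\sqrt2\,e^{-3\eta}=2^{1/2-\varepsilon}.\tag{2.7}$$

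Let $d=2^{\ell+1}-1$, and index the standard basis of $\mathbb R^d$ by the words of length at most $\ell$ in the letters $1,2$. Let $\Pi_m$ be the projection onto the words of length $m$. For $j=1,2$, let $V_j$ prefix the letter $j$ to each word of length less than $\ell$ and annihilate the words of length $\ell$. Then
$$V_i^TV_j=\delta_{ij}(I-\Pi_\ell),\qquad V_1V_1^T+V_2V_2^T=I-\Pi_0.$$
In particular, $\|(V_1\ V_2)\|\le1$. Consequently the map $\mathcal VU=2^{-1/2}(V_1UV_1^T+V_2UV_2^T)$ satisfies
$$\|\mathcal V\|\le2^{-1/2},\qquad\mathcal V^*\mathcal VU=(I-\Pi_\ell)U(I-\Pi_\ell),\qquad(\mathcal VU)\Pi_0=0.\tag{2.8}$$

We define eight pairs $(P_a,Q_a)$ of $2d\times d$ matrices. With a constant $\gamma\ge1$ to be fixed below, the first two are
$$P_1=\binom I0,\quad Q_1=\gamma\binom0I,\qquad P_2=\binom0I,\quad Q_2=\gamma\binom I0.$$
The other six are
$$P_a=\frac1{\sqrt2}\binom{\nu V^T}{\mp I},\quad Q_a=\binom I{\pm V},\qquad(\nu,V)\in\{(1,I),\,(2^{-1/2},V_1),\,(2^{-1/2},V_2)\}.\tag{2.9}$$
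Let $X=(X_{ab})$ be an $8d\times8d$ matrix with $d\times d$ blocks, and let $\hat X$ be its leading $2d\times2d$ submatrix. Define $\Psi_0X$ to be $\sum_{a=1}^8P_aP_a^T\hat XQ_aQ_a^T$, bordered by zeros. Summing over the two signs cancels the cross terms, and so
$$\langle\Psi_0X,X\rangle=\sum_{(\nu,V)}\Bigl(\|\nu VX_{11}-X_{22}V\|_F^2+\|\nu VX_{12}V-X_{21}\|_F^2\Bigr)+\gamma^2\bigl(\|X_{12}\|_F^2+\|X_{21}\|_F^2\bigr).$$
Hence $\Psi_0$ acts separately on three groups of blocks. On $(X_{11},X_{22})$ it acts by
$$\begin{aligned}(\Psi_0X)_{11}&=(2I-\Pi_\ell)X_{11}-(\mathcal I+\mathcal V^*)X_{22},\\(\Psi_0X)_{22}&=X_{22}(2I-\Pi_0)-(\mathcal I+\mathcal V)X_{11}.\end{aligned}\tag{2.10}$$
On $(X_{12},X_{21})$ it acts as $\gamma^2\mathcal I+\Psi'$, where $\Psi'$ comes from (2.9). On all other blocks it is zero.

Put $D=\sum_{m=0}^\ell\rho^m\Pi_m$, and define weighted norms of blocks and of block matrices by
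$$|U|=\max\{\|DU\|,\|UD\|\},\qquad|X|=\max_{a,b}|X_{ab}|.\tag{2.11}$$
Since $DV_j=\rho V_jD$ and $1\le\rho\le\sqrt2$, left or right multiplication by $V_j$ or $V_j^T$ has norm at most $\sqrt2$. So $|\Psi'|$ is bounded by an absolute constant. We fix $\gamma$ as an absolute constant with $\gamma^2\ge1+|\Psi'|$, and then $|\Psi_0|\le C$. Moreover, $D(\mathcal VU)=\rho\mathcal V(DU)$ and $(\mathcal VU)D=\rho\mathcal V(UD)$, so
$$|\mathcal V|\le\rho/\sqrt2=e^{-3\eta}.\tag{2.12}$$

Although $\Psi_0$ is positive semidefinite, the negative number $-\tau$ is an approximate eigenvalue in the spectral norm. The next lemma shows that this persists under perturbations whose size does not depend on $\ell$.

**Lemma 2.5** *There is an absolute constant $c_0>0$ such that, for every linear map $\Delta$ with $|\Delta|\le c_0\eta^2$, some matrix $X$ satisfies*
$$\|X\|\ge1,\qquad\|(\Psi_0+\Delta+\tau\mathcal I)X\|\le C\eta^{-2}\rho^{-\ell}.$$
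*If $\Delta=0$, all blocks of $X$ other than $X_{11}$ and $X_{22}$ can be taken to be zero.*

*Proof* We first construct a linear map $\mathcal R$ such that, for all $Y$,
$$|\mathcal RY|\le C\eta^{-2}|Y|,\qquad(\mathcal RY)_{22}\Pi_0=0,\qquad\|(\Psi_0+\tau\mathcal I)\mathcal RY-Y\|\le C\eta^{-2}\rho^{-\ell}|Y|.\tag{2.13}$$
On the second and third groups of blocks, let $\mathcal R$ be the exact inverse of $\Psi_0+\tau\mathcal I$. Its norms there are at most $1$ and $\tau^{-1}$, respectively.

On the first group, define $Z=\mathcal RY$ by setting $Z_{22}=\mathcal VU$ and solving
$$\sigma Z_{11}-(\mathcal I+\mathcal V)U=Y_{11},\qquad\sigma\mathcal VU-(\mathcal I+\mathcal V)Z_{11}=Y_{22}.$$
Eliminating $Z_{11}$ and using $\sigma^2-2=2\cosh2\eta$ gives
$$(\mathcal I-e^{2\eta}\mathcal V)(\mathcal I-e^{-2\eta}\mathcal V)U=-\sigma Y_{22}-(\mathcal I+\mathcal V)Y_{11}.$$
By (2.12), each factor on the left has an inverse of norm at most $(1-e^{-\eta})^{-1}\le2/\eta$. So the solution exists, and $|U|$, $|Z_{11}|$ and $|Z_{22}|$ are at most $C\eta^{-2}|Y|$.

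By (2.8), $Z_{22}\Pi_0=0$. By (2.8) and (2.10), the matrix $(\Psi_0+\tau\mathcal I)Z-Y$ vanishes outside block $(1,1)$, where it equals
$$\Pi_\ell(U-Z_{11})+(I-\Pi_\ell)U\Pi_\ell.$$
Since $\Pi_\ell=\rho^{-\ell}\Pi_\ell D=\rho^{-\ell}D\Pi_\ell$, its spectral norm is at most $\rho^{-\ell}(2|U|+|Z_{11}|)$. This proves (2.13).

Choose $c_0\le1$ so that $|\Delta\mathcal R|\le1/2$. Let $X^0$ have $\Pi_0$ in block $(2,2)$ and zeros elsewhere, so that $|X^0|=1$. Put
$$Y=(\mathcal I+\Delta\mathcal R)^{-1}(\Psi_0+\Delta+\tau\mathcal I)X^0,\qquad X=X^0-\mathcal RY.$$
Then $|Y|\le C$. Also $X_{22}\Pi_0=\Pi_0$, which gives $\|X\|\ge1$. Finally,
$$(\Psi_0+\Delta+\tau\mathcal I)X=Y-(\Psi_0+\tau\mathcal I)\mathcal RY,$$
and (2.13) gives the required bound. If $\Delta=0$, both $Y$ and $X$ are supported on the first group of blocks. □

*Remark 2.1* A system can be enlarged to any greater order by replacing each coefficient matrix $M$ with $\operatorname{diag}(M,\|M\|I)$. Errors supported in the leading block evolve as before, and $L$ is unchanged. So is $\kappa$. Indeed, the new $\mathcal H$ acts separately on the four blocks. On the three new blocks it is bounded below by the old $\lambda_{\min}(\mathcal H)$, because $\frac1N\sum_i\|A_ix\|^2\|B_i^Ty\|^2\ge\lambda_{\min}(\mathcal H)$ for all unit vectors $x,y$.

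## 3 Gradient algorithm for a single equation

For $N=1$ the two methods coincide. This case follows from standard Schur multiplier techniques, and we include it for comparison.

Let $\chi_n$ be the norm, induced by the spectral norm, of the map that keeps the entries $x_{ij}$ with $i\le j$ and deletes the others. Angelos, Cowen and Narayan [1] proved that $\chi_n/\ln n\to1/\pi$. Recall that entrywise multiplication by a real matrix $(m_{ij})$ has the same norm on real and on complex matrices. This norm is the least value of $\max_i\|x_i\|\max_j\|y_j\|$ over all factorizations $m_{ij}=\langle x_i,y_j\rangle$ (see [11, Chapter 8]). In particular, it is unchanged by deleting zero or repeated rows and columns.

**Theorem 3.1** *Let $N=1$ and $0<s=\mu L\le1$. Then $G_{\rm sim}(1,n,s)=\chi_n$. Moreover, every single equation satisfies $g\le C\ln(2+\ln\kappa)$.*

*Proof* Let $a_i$ and $b_j$ be the eigenvalues of $A_1^TA_1$ and $B_1B_1^T$. After orthogonal changes of basis, $\mathcal T^k$ multiplies entry $(i,j)$ by $m_{ij}=(1-\mu a_ib_j)^k\in[0,1]$.

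The matrix $(m_{ij})$ is the average over $y\in[0,1]$ of the indicator matrices of $\{m_{ij}>y\}$. Each of these has nested row supports. After deleting zero and repeated rows and columns and reordering, it becomes a triangular pattern of order at most $n$. Hence $g\le\chi_n$.

Conversely, take $A_1=\operatorname{diag}(t,\dots,t^n)$ and $B_1=A_1^{-1}$ with $t>1$. Then $(\mathcal I+t^{-1}\mathcal H)^{-1}$ multiplies entry $(i,j)$ by $(1+t^{2(i-j)-1})^{-1}$. This differs from the indicator of $i\le j$ by at most $1/t$. Lemma 2.3 and (2.1) give $g\ge\chi_n-\sqrt n/t$, and we let $t\to\infty$.

For the last assertion we use Fourier averaging, as in [2]. Put $h=2+\ln\kappa$ and $f(x)=(1-se^x)^k$ on $[-\ln\kappa,0]$. Extend $f$ continuously by two linear pieces so that it vanishes outside $[-\ln\kappa-1,1]$. Then
$$\|f\|_{L^1}\le h,\qquad\|f'\|_{L^1}\le2,\qquad\|f'\|_{L^\infty}\le1.$$
Thus $|\hat f(\xi)|\le\min\{h,2/|\xi|\}$. The Cauchy–Schwarz inequality and Plancherel's theorem for $f'$ give $\int_{|\xi|>1}|\hat f|\le C$. Therefore $\|\hat f\|_{L^1}\le C\ln h$. Finally,
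$$m_{ij}=\frac1{2\pi}\int\hat f(\xi)\,(a_i/L)^{\mathrm i\xi}\,b_j^{\mathrm i\xi}\,d\xi.$$
This expresses $\mathcal T^k$ as an integral of two-sided multiplications by diagonal unitary matrices, so $\|\mathcal T^k\|\le C\ln h$. □

With $t=n$, the example has $\kappa=n^{4(n-1)}$ and $g\ge\chi_n-1$. Hence the order $\ln\ln\kappa$ is attained.

## 4 Cyclic iterative method

Let $\mathbf 1$ be the vector of ones and $u=\mathbf 1/\sqrt n$. Our first example starts from $E_0=I$ and turns all its rows towards $u$. We include the value $\mu=0$ in the statements for use in Section 5.

**Lemma 4.1** *For every $\theta<(1+\sqrt n)/2$ there is a pair of equations such that, for all $0\le\mu<2/L$, every $\mathcal G_\mu$-trajectory with $E_0=I$ satisfies $\max_k\|E_k\|>\theta$.*

*Proof* In (2.3) take $r=n$ and $S=I$, and let $W$ have the columns $w_a=(e_a+u)/\|e_a+u\|$. The matrix $W$ is a multiple of $I+\sqrt n\,uu^T$, so it is invertible.

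The map $\Psi$ projects row $a$ orthogonally onto $w_a$. In particular, $\Psi^2=\Psi$. The projection of $e_a$ onto $w_a$ is $(e_a+u)/2$, and therefore
$$\Psi(I)=\tfrac12(I+\sqrt n\,uu^T),\qquad\|\Psi(I)\|=\tfrac12(1+\sqrt n).$$

Apply Lemma 2.4 with the Frobenius norm. As $t\to\infty$ we have $L\to\infty$, and $\mathcal G_\mu^{-1}\to\Psi$ uniformly in $0\le\mu<2/L$. For any fixed $\tau>0$ it follows that, uniformly in $\mu$,
$$(\mathcal I+\tau\mathcal G_\mu)^{-1}=\mathcal G_\mu^{-1}(\mathcal G_\mu^{-1}+\tau\mathcal I)^{-1}\longrightarrow\frac{\Psi}{1+\tau}.$$
Choose $\tau$ small and then $t$ large, and apply Lemma 2.3. □

**Theorem 4.1** *Fix $0<s<2$.*

(i) *$G_{\rm cyc}(2,n,s)\ge(1+\sqrt n)/2$, and $G_{\rm cyc}(2,n,s)=(\frac12+o(1))\sqrt n$ as $n\to\infty$.*

(ii) *$\sup_NG_{\rm cyc}(N,n,s)=\sqrt n$.*

*Proof* (i) The lower bound is Lemma 4.1. For the upper bound, write $\mathcal T_i=\mathcal I-\mu\mathcal H_i$ and $\mathcal T=\mathcal T_2\mathcal T_1$. The implied constants below depend only on $s$. Since $\mu\mathcal H_i$ has spectrum in $[0,s]$,
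$$\|X-\mathcal T_iX\|_F^2\le K_s\bigl(\|X\|_F^2-\|\mathcal T_iX\|_F^2\bigr),\qquad K_s=\frac s{2-s}.$$
Let $\|E_0\|_F=1$, and put
$$d_k=\|E_k-E_{k+1}\|_F,\qquad h_k=\|E_k-\mathcal T_1E_k\|_F+\|\mathcal T_1E_k-E_{k+1}\|_F.$$
Then
$$d_k^2\le h_k^2\le2K_s\bigl(\|E_k\|_F^2-\|E_{k+1}\|_F^2\bigr)\le4K_sd_k.$$
The sequence $d_k$ is nonincreasing and $\sum_kd_k^2\le2K_s$. Hence $d_k=O(k^{-1/2})$ and $h_k=O(k^{-1/4})$. As $\|E_k-\mathcal T_iE_k\|_F\le2h_k$, we obtain
$$\|(\mathcal I-\mathcal T_i)\mathcal T^k\|_F=O(k^{-1/4}),\qquad i=1,2.$$

It follows that
$$(\mathcal T^m)^*\mathcal T^m=\mathcal T_1\mathcal T^{m-1}\mathcal T_2\mathcal T^m$$
is within $O(m^{-1/4})$ of both $\mathcal T^{2m-1}$ and $\mathcal T^{2m}$ in the norm $\|\cdot\|_F$. Lemma 2.2 applies to this map, so
$$\|\mathcal T^k\|\le\tfrac12(1+\sqrt n)+O(k^{-1/4})\sqrt n.$$
We also have $\|\mathcal T^k\|\le9^k$, because $\|\mathcal T_i\|\le3$. Use the latter bound when $9^k\le\sqrt n/2$ and the former otherwise.

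(ii) The upper bound is (1.4). For the lower bound we use the classical device of projecting onto a slowly turning line. For a unit vector $y$, consider the equation with $A=e_a^T$ and $B=I-yy^T$. A system of such equations has $L=1$. Listing this equation $m$ times multiplies row $a$ of the error by
$$yy^T+(1-s)^m(I-yy^T),$$
which tends to $yy^T$ as $m\to\infty$.

Divide the arc from $e_a$ to $u$, of angle $\varphi=\arccos n^{-1/2}$, into $M\ge2$ equal parts. Use the successive points after $e_a$ as the vectors $y$, and do this for each row $a$. The solution is unique, since each row of a homogeneous solution must be parallel to two nonparallel vectors. As $m\to\infty$, the first sweep sends $E_0=I$ to $\cos^M(\varphi/M)\,\mathbf 1u^T$. The norm of this matrix tends to $\sqrt n$ as $M\to\infty$. □

We come to the main construction, in which the condition number does not depend on $n$.

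**Theorem 4.2** *Let $0<\varepsilon\le1/2$ and $n\ge2$. There is a pair of equations with invertible $n\times n$ coefficients and $\kappa\le C\varepsilon^{-22}$ that has the following property. For every $0\le\mu<2/L$ there is $E_0\ne0$ such that every $\mathcal G_\mu$-trajectory starting at $E_0$ satisfies*
$$\max_k\|E_k\|\ge c\,\varepsilon^4n^{1/2-\varepsilon}\|E_0\|.\tag{4.1}$$
*In particular, the cyclic method has $g\ge c\varepsilon^4n^{1/2-\varepsilon}$ on this pair for every $0<\mu<2/L$.*

*Proof* For $n<24$, identity coefficients suffice if $c$ is small. Otherwise let $\ell\ge1$ be the largest integer with $8d\le n$, where $d=2^{\ell+1}-1$. Then $2^\ell>n/32$, so in the notation (2.7),
$$\rho^\ell\ge n^{1/2-\varepsilon}/6.\tag{4.2}$$
By Remark 2.1 it is enough to construct a system of order $8d$.

For $0<\delta\le1$, take the pair (2.3) with $r=8$ and
$$S=\begin{pmatrix}(P_1\ P_2)&(P_3\cdots P_8)\\0&\delta I_{6d}\end{pmatrix},\qquad W=\begin{pmatrix}(Q_1\ Q_2)&(Q_3\cdots Q_8)\\0&\delta I_{6d}\end{pmatrix}.$$
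Here $(P_1\ P_2)=I_{2d}$, and $(Q_1\ Q_2)$ is $\gamma$ times a block permutation. So $S$ and $W$ are invertible.

Every $d\times d$ block of $S^{\pm1}$ and $W^{\pm1}$ is a scalar multiple of $I$, $V_j$ or $V_j^T$. The scalars are bounded by $C$ for $S$ and $W$, and by $C/\delta$ for their inverses. Hence Lemma 2.4 applies to the norm (2.11), with $K=C$ and $K'=C\delta^{-2}$. At $\delta=0$ the map $\Psi$ in (2.4) is $\Psi_0$, and expanding in $\delta$ gives $|\Psi-\Psi_0|\le C\delta$.

Choose $\delta=c_1\eta^2$, with an absolute constant $c_1$ so small that $|\Psi-\Psi_0|\le c_0\eta^2/2$. Next put $t=C_1/\eta$. For $\mu<2/L$, (2.5) gives
$$\mu K'^2\le Ct^{-14}\delta^{-4}=Cc_1^{-4}C_1^{-14}\eta^6.$$
If the absolute constant $C_1$ is large enough, then $\mu\le(8K')^{-2}$ and the right side of (2.6) is at most $c_0\eta^2/2$. Consequently
$$|\mathcal G_\mu^{-1}-\Psi_0|\le c_0\eta^2\quad\text{for all }0\le\mu<2/L,\qquad\kappa\le C\delta^{-4}t^{14}\le C\varepsilon^{-22}.$$

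Fix $\mu$. Let $X$ be given by Lemma 2.5 for $\Delta=\mathcal G_\mu^{-1}-\Psi_0$, and put
$$E_0=(\mathcal G_\mu^{-1}+\tau\mathcal I)X=(\mathcal I+\tau\mathcal G_\mu)\mathcal G_\mu^{-1}X.$$
Then $0<\|E_0\|\le C\eta^{-2}\rho^{-\ell}$ and $(\mathcal I+\tau\mathcal G_\mu)^{-1}E_0=E_0-\tau X$. Lemma 2.3 gives
$$\max_k\|E_k\|\ge\max\{\|E_0\|,\ \tau-\|E_0\|\}\ge\tau/2\ge\eta^2/2.$$
Dividing by $\|E_0\|$ and using (4.2) proves (4.1). □

*Remark 4.1* The singular values of these coefficients lie between positive constants depending only on $\varepsilon$. For fixed $\varepsilon<1/2$ and $s$, we therefore have $\|\mathcal T_{\rm cyc}\|_F\le q<1$ with $q$ independent of $n$. A bounded number of sweeps halves every error in the Frobenius norm, and by (2.1), $O(\ln n)$ sweeps do so in the spectral norm. The logarithm is necessary: if $\|\mathcal T_{\rm cyc}^k\|\le1$ for some $k\ge1$, then $g\le9^k$.

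## 5 Simultaneous iterative method

For the simultaneous method, the worst case can be found exactly in every dimension.

**Theorem 5.1** *Let $N\ge2$. If $0<s\le1$, then*
$$G_{\rm sim}(N,n,s)=\frac{1+\sqrt n}2.$$
*For fixed $1<s<2$, this number is a lower bound, and $G_{\rm sim}(N,n,s)=(\frac12+o(1))\sqrt n$ as $n\to\infty$.*

*Proof* For $N=2$, the lower bound is Lemma 4.1 for $\mathcal G_0=\mathcal H$. Adding zero equations only rescales $\mathcal H$, so the bound holds for every $N\ge2$.

If $s\le1$, Lemma 2.2 applies to $\mathcal T_{\rm sim}^k$. If $s>1$, it applies to the positive part of this map, and the negative part has $\|\cdot\|_F$-norm at most $(s-1)^k$. Hence
$$\|\mathcal T_{\rm sim}^k\|\le\min\bigl\{3^k,\ \tfrac12(1+\sqrt n)+(s-1)^k\sqrt n\bigr\},$$
and we conclude as in Theorem 4.1(i). □

*Remark 5.1* For $N\ge2$, the number $(1+\sqrt n)/2$ is also the exact supremum for the conjugate gradient method on the normal equation. Lemma 4.1 gives the lower bound. Conversely, any two search directions have a nonnegative inner product [8], so $\langle E_k,E_0-E_k\rangle\ge0$. This says that $\|E_k-\frac12E_0\|_F\le\frac12\|E_0\|_F$, which gives the upper bound.

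**Theorem 5.2** *Let $0<\varepsilon\le1/2$ and $n\ge2$. In each of the following cases there are a system and a matrix $E_0\ne0$ such that every $\mathcal H$-trajectory starting at $E_0$ satisfies (4.1):*

(i) *$N=2$ and $\kappa\le C\varepsilon^{-22}$;*

(ii) *$N=6$ and $\kappa\le C\varepsilon^{-2}$.*

*In particular, the same system and initial error serve for the simultaneous method with every $0<\mu<2/L$ and for the conjugate gradient method.*

*Proof* Part (i) is Theorem 4.2 for $\mathcal G_0=\mathcal H$.

For (ii), we may again assume $n\ge24$ and choose $\ell$ as in that theorem. By Remark 2.1 we may work in order $2d$. Take the six equations with $A=P_a^T$ and $B=Q_a$ from (2.9). In the two equations with $V=I$, append the rows of $\frac12\sqrt\tau\,I_{2d}$ to $A$.

The matrices $BB^T$ of these two equations sum to $2I_{2d}$. The appended rows therefore add $\frac\tau2\mathcal I$ to $\sum_i\mathcal H_i=6\mathcal H$. Since $\|P_a\|^2\le1$ and $\|Q_a\|^2\le2$ in (2.9), we have $L\le3$ and
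$$\kappa\le36/\tau\le C\varepsilon^{-2}.$$

On block diagonal matrices, $6\mathcal H-\frac\tau2\mathcal I$ acts by (2.10). Let $X=\operatorname{diag}(X_{11},X_{22})$ come from Lemma 2.5 with $\Delta=0$, and put $E_0=(6\mathcal H+\frac\tau2\mathcal I)X$. Then
$$0<\|E_0\|\le C\eta^{-2}\rho^{-\ell},\qquad\Bigl(\mathcal I+\frac{12}\tau\mathcal H\Bigr)^{-1}E_0=\frac\tau2X.$$
Lemma 2.3 and (4.2) give (4.1). □

The order $\varepsilon^{-2}$ in (ii) cannot be lowered. The proof uses the Chebyshev expansion that Carne [3] introduced for Markov chains.

**Theorem 5.3** *For every $N$ and $0<\mu\le1/L$, the simultaneous method satisfies*
$$g\le2\,n^{\frac12-\frac1{5\sqrt\kappa}}.$$

*Proof* Put $s=\mu L$, $q=1-1/(2\kappa)$ and $\mathcal Z=(\mathcal I-\mathcal H/L)/q$. Then $\mathcal Z$ is self-adjoint with spectrum in $[0,1]$, and $\|\mathcal Z\|\le4$.

Let $T_j$ be the Chebyshev polynomials. Their recurrence gives $\|T_j(\mathcal Z)\|\le9^j$, while (2.1) gives $\|T_j(\mathcal Z)\|\le\sqrt n$. With $x=\kappa^{-1/2}$ and $\theta=x/\ln9\in(0,1)$, a weighted geometric mean of these bounds yields
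$$\|T_j(\mathcal Z)\|\le e^{xj}n^{(1-\theta)/2}.$$

Write
$$\Bigl(1-s+sq\,\frac{z+z^{-1}}2\Bigr)^k=\sum_{j=-k}^ka_jz^j,\qquad a_j=a_{-j}\ge0.$$
Since $\mathcal T_{\rm sim}=(1-s)\mathcal I+sq\mathcal Z$, we have $\mathcal T_{\rm sim}^k=\sum_ja_jT_{|j|}(\mathcal Z)$. Therefore
$$\|\mathcal T_{\rm sim}^k\|\le2n^{(1-\theta)/2}\sum_ja_je^{xj}=2n^{(1-\theta)/2}(1-s+sq\cosh x)^k.$$
Now $q\cosh x\le e^{-1/(2\kappa)}e^{x^2/2}=1$ and $2\ln9<5$, which proves the bound. □

Thus, for $\mu\le1/L$, a family of systems with $\kappa\le\kappa_0$ can have growth of order $n^{1/2-\varepsilon}$ as $n\to\infty$ only if $\kappa_0\ge1/(25\varepsilon^2)$.

## 6 Examples

*Example 6.1* Monotonicity in the spectral norm can fail at the first step. Take $N=1$, $A_1=B_1=\operatorname{diag}(1,\frac13)$ and $\mu=1/L=1$. Then
$$E_0=\begin{pmatrix}-1&1\\1&1\end{pmatrix}\qquad\text{gives}\qquad E_1=\begin{pmatrix}0&8/9\\8/9&80/81\end{pmatrix}.$$
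Here $\|E_0\|=\sqrt2$, while $\|E_1\|>1.51$.

*Example 6.2* Take the pair of Lemma 4.1 with $n=4$, and run the simultaneous method with $\mu=1/L$ and $E_0=I$. By (2.6), as $t\to\infty$, four eigenvalues of $\mathcal H$ tend to $1$ and the other twelve are at least $ct^2$. For $k=\lceil L/t\rceil$ we therefore have $\mathcal T_{\rm sim}^k\to\Psi$, and
$$E_k\longrightarrow\frac14\begin{pmatrix}3&1&1&1\\1&3&1&1\\1&1&3&1\\1&1&1&3\end{pmatrix}.$$
In the limit, the Frobenius norm has fallen from $2$ to $\sqrt3$. The spectral norm has risen from $1$ to $3/2$, the largest value allowed by Theorem 5.1.

## 7 Conclusion

For two or more equations, the spectral norm estimate (1.4) that follows from [13] can be improved by at most a factor of two. Bounding the condition number gives a dimension-free estimate for one equation with $\mu\le1/L$. For two equations, every growth exponent below $1/2$ occurs at some fixed condition number, for both methods and throughout $0<\mu<2/L$. These are worst-case results, and we have not optimized the constants in Theorems 4.2 and 5.2.

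Two questions remain open. For the simultaneous method with two equations and $\mu\le1/L$, the condition number needed for growth $n^{1/2-\varepsilon}$ lies between the orders $\varepsilon^{-2}$ and $\varepsilon^{-22}$, and we do not know its true order. For the cyclic method with fixed $N\ge3$, the worst growth lies between $(1+\sqrt n)/2$ and $\sqrt n$, and we have not determined the asymptotic constant.

## References

1. Angelos, J.R., Cowen, C.C., Narayan, S.K.: Triangular truncation and finding the norm of a Hadamard multiplier. Linear Algebra Appl. **170**, 117–135 (1992)
2. Bhatia, R.: Pinching, trimming, truncating, and averaging of matrices. Amer. Math. Monthly **107**, 602–608 (2000)
3. Carne, T.K.: A transmutation formula for Markov chains. Bull. Sci. Math. **109**, 399–405 (1985)
4. Cuntz, J.: Simple $C^*$-algebras generated by isometries. Comm. Math. Phys. **57**, 173–185 (1977)
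5. Ding, F., Chen, T.W.: Gradient based iterative algorithms for solving a class of matrix equations. IEEE Trans. Automat. Control **50**, 1216–1221 (2005)
6. Ding, J., Liu, Y.J., Ding, F.: Iterative solutions to matrix equations of the form $A_iXB_i=F_i$. Comput. Math. Appl. **59**, 3500–3507 (2010)
7. Figà-Talamanca, A., Picardello, M.A.: Harmonic Analysis on Free Groups. Marcel Dekker, New York (1983)
8. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards **49**, 409–436 (1952)
9. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)
10. Magajna, B.: Sums of products of positive operators and spectra of Lüders operators. Proc. Amer. Math. Soc. **141**, 1349–1360 (2013). arXiv:1108.4105
11. Paulsen, V.: Completely Bounded Maps and Operator Algebras. Cambridge University Press, Cambridge (2002)
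12. Shulman, V.S., Turowska, L.: On the spectrum of multiplication operators. Methods Funct. Anal. Topology **24**(3), 265–274 (2018)
13. Tang, Y., Peng, J., Yue, S.: Cyclic and simultaneous iterative methods to matrix equations of the form $A_iXB_i=F_i$. Numer. Algor. **66**, 379–397 (2014)
14. Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)
15. Zhou, B., Lam, J., Duan, G.R.: Gradient-based maximal convergence rate iterative method for solving linear matrix equations. Int. J. Comput. Math. **87**(3), 515–527 (2010)
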